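\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cas}{\operatorname{cas}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight ETH-Hardness of the Tukey Median\\ and of Robust Mean Estimation under Approximate Symmetry}
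\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability-based algorithms estimate the mean of a bounded covariance distribution on $\R^d$ to error $O(\sqrt\eps)$ in the presence of an $\eps$-fraction of outliers. When every one-dimensional projection is $\eps$-close to a symmetric unimodal law, the Tukey median has error $O(\eps)$. Assuming the randomized Exponential Time Hypothesis (ETH), we prove that efficient algorithms cannot share this advantage. For all fixed $\eps\in(0,1/2)$ and $\eta>0$, no polynomial-time algorithm has error $\sqrt\eps/4$ on identity covariance distributions whose centered projections are all $\eta$-close to symmetric unimodal laws. This holds in Huber's contamination model and for every polynomial sample size. More generally, for every $\delta$ between $\eps\sqrt{\log(1/\eps)}$ and $\sqrt\eps$, the error $O(\delta)$ of stability-based algorithms on $(\eps,\delta)$-stable sets is optimal among efficient algorithms, even on inputs where the Tukey median has error $O(\eps)$. Under the same hypothesis we show that the Tukey median has no efficient constant-factor approximation: given a point set that admits a point of depth $1/2-\eta$, one cannot find a point of depth $\eta$ in polynomial time.
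\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that we wish to estimate the mean $\mu$ of a distribution $D$ on $\R^d$, in Euclidean norm, from a sample that contains outliers. There are two standard ways to model them.

\begin{definition}[Contamination Models]
A multiset $T$ is an \emph{$\eps$-corrupted} version of a multiset $S$ of $n$ points if it arises from $S$ by changing at most $\eps n$ points. In the \emph{strong contamination model} we observe an $\eps$-corrupted version of an i.i.d.\ sample from $D$. In \emph{Huber's model} we observe i.i.d.\ samples from $(1-\eps)D+\eps H$, where $H$ is an arbitrary distribution.
\end{definition}

A large sample in Huber's model is $2\eps$-corrupted with high probability, so lower bounds in Huber's model carry over to the strong model.

The classical estimator for this task is due to Tukey~\cite{Tuk75}. The \emph{depth} of $\nu\in\R^d$ with respect to $T$ is the smallest fraction of $T$ that lies in a closed halfspace containing $\nu$. A \emph{Tukey median} is a point of maximum depth. It has error $O(\eps)$ on Gaussian data~\cite{CGR18}, and the analysis uses very little about the Gaussian. It suffices that each one-dimensional projection is roughly balanced around the mean and has some mass near it; see~\cite{ZJS20} and Fact~\ref{fact:tukey}. No efficient method for computing a Tukey median is known.

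Efficient estimators with dimension-free error, starting with~\cite{DKKLMS16,LRV16}, rely on moments instead. Many of them are analyzed through a deterministic \emph{stability} condition on the first two moments of the inliers. Diakonikolas, Kane and Pensia~\cite{DKP20} showed that bounded covariance is enough for this condition to hold with subgaussian confidence. They obtained a polynomial-time estimator whose error, with failure probability $p$, is
\begin{equation}\label{eq:dkp}
O\big(\sqrt\eps+\sqrt{d/n}+\sqrt{\log(1/p)/n}\big).
\end{equation}
They also showed that $\sqrt\eps$ improves to $\eps^{1-1/k}$ if the covariance is the identity and the $k$-th moments are bounded, for some $k\ge4$.

The rate~\eqref{eq:dkp} is minimax optimal over all distributions with bounded covariance. On many of them, however, the Tukey median is quadratically more accurate. This leads to the question studied here:
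\begin{center}
\emph{On data where the Tukey median has error $O(\eps)$,\\ can any efficient algorithm improve on the guarantee given by stability?}
\end{center}

It is often said that the Tukey median is NP-hard, but the known hardness results do not answer this question. They concern evaluating the depth of a \emph{given} point~\cite{JP78,GR09}. An estimator only has to \emph{find} a good point, under the promise that one exists, and it need not verify its answer. Hopkins and Li~\cite{HL19} met the same difficulty in their study of the $\sqrt\eps$ barrier. They derived hardness of certification from the small-set expansion hypothesis, but needed a nonstandard variant of that hypothesis to reach the estimation problem.

\subsection{Our Contributions}

We answer the question in the negative, assuming the randomized Exponential Time Hypothesis. Under this assumption we prove the following.
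\begin{itemize}[leftmargin=*]
\item For identity covariance distributions with nearly symmetric unimodal projections, the best error attainable in polynomial time is $\Theta(\sqrt\eps)$, although error $O(\eps)$ is statistically possible (Theorem~\ref{thm:mean}).
\item The same holds at each stability level $\delta\in[\eps\sqrt{\log(1/\eps)},\sqrt\eps]$: the promise that the Tukey median is accurate does not help efficient algorithms beyond a constant factor (Theorem~\ref{thm:stable}).
\item Finding a point of depth $\eta$ is intractable even when a point of depth $1/2-\eta$ exists (Theorem~\ref{thm:depth}).
\end{itemize}

\paragraph{Basic Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\I$ for indicators. The letters $c,C$ denote positive absolute constants that may change between occurrences. Algorithms may be randomized and must succeed with probability at least $2/3$. Drawing a sample takes at least one step. Algorithms read real inputs to finite precision. Our reductions can supply the requested bits with polynomial overhead and exponentially small error in total variation, and we do not comment on precision again.

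The \emph{randomized Exponential Time Hypothesis} (ETH)~\cite{IPZ01} asserts that, for some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $2^{cN}$.

\paragraph{Stability and the Tukey Median.}
We first record the two guarantees that we compare.

\begin{definition}[Stability; see~\cite{DK19,DKP20}]
A finite multiset $S\subset\R^d$ is \emph{$(\eps,\delta)$-stable} with respect to $\mu$ if every $S'\subseteq S$ with $|S'|\ge(1-\eps)|S|$ satisfies
\[
\Big\|\frac1{|S'|}\sum_{x\in S'}(x-\mu)\Big\|\le\delta,\qquad
\Big\|\frac1{|S'|}\sum_{x\in S'}(x-\mu)(x-\mu)^T-I\Big\|\le\frac{\delta^2}{\eps}.
\]
\end{definition}

\begin{theorem}[see {\cite[Theorem 1.3]{DKP20}}]\label{thm:known}
There are a constant $C_0$ and a polynomial-time algorithm that, given $\eps$ and an $\eps$-corrupted version of a set that is $(C_0\eps,\delta)$-stable with respect to $\mu$, outputs a point within distance $O(\delta)$ of $\mu$.
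\end{theorem}

\begin{definition}[Approximate Symmetry]
A distribution $D$ with mean $\mu$ is \emph{$\eta$-symmetric} if, for every unit vector $v$, the law of $\ip{v}{X-\mu}$ under $X\sim D$ is within total variation distance $\eta$ of a symmetric unimodal law of variance at most $2$. We write $\cP_\eta$ for the class of $\eta$-symmetric distributions with covariance $I$.
\end{definition}

The next fact is standard. Its short proof is in Appendix~\ref{app:tools}.

\begin{fact}\label{fact:tukey}
Let $D$ be $\eta$-symmetric with mean $\mu$, where $\eta\le\eps\le c$. With probability $0.99$ over a sample of size $n\ge Cd/\eps^2$, every Tukey median of every $\eps$-corrupted version of the sample is within distance $O(\eps)$ of $\mu$.
\end{fact}

\paragraph{Our Results.}
Our first result shows that the dependence on $\eps$ in~\eqref{eq:dkp} is computationally optimal on $\cP_\eta$, however small the constant $\eta$ is.

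\begin{theorem}\label{thm:mean}
Assume the randomized ETH, and fix $\eps\in(0,1/2)$ and $\eta>0$. No algorithm running in time $d^{o((\log d)^{1/5})}$ estimates the mean of every $D\in\cP_\eta$ to error $\sqrt\eps/4$ in Huber's model with contamination rate $\eps$.
\end{theorem}

The sample size is limited only by the running time, so the gap between $\eps$ and $\sqrt\eps$ persists at every polynomial sample size. The theorem also shows that approximate symmetry cannot replace the higher moment assumption in the identity covariance result of~\cite{DKP20}, although statistically it can.

Our second result covers intermediate levels of stability, down to the level $\eps\sqrt{\log(1/\eps)}$ of a Gaussian sample.

\begin{theorem}\label{thm:stable}
Assume the randomized ETH. There are constants $c,C>0$ such that the following holds for all fixed $0<\eps<c$ and $\eps\sqrt{\log(1/\eps)}\le\delta\le\sqrt\eps$. Suppose that we are given a set $T$ of $n$ points in $\R^d$, with the promise that for some $\mu$:
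\begin{enumerate}[label=(\roman*)]
\item $T$ is an $\eps$-corrupted version of a set that is $(C_0\eps,C\delta)$-stable with respect to $\mu$, and
\item every Tukey median of $T$ is within distance $C\eps$ of $\mu$.
\end{enumerate}
No algorithm running in time $(nd)^{o((\log d)^{1/5})}$ finds a point within distance $\delta/6$ of $\mu$ on all such inputs.
\end{theorem}

By Theorem~\ref{thm:known}, promise (i) alone allows error $O(\delta)$ in polynomial time, so the bound is tight. Our third result is about depth itself.

\begin{theorem}\label{thm:depth}
Assume the randomized ETH, and fix $\eta\in(0,1/4)$. No algorithm running in time $(nd)^{o((\log d)^{1/5})}$ finds a point of depth at least $\eta$ for every set of $n$ points in $\R^d$ that admits a point of depth at least $1/2-\eta$. For polynomial-time algorithms, the same holds with $\eta=2^{-(\log d)^{1/12}}$.
\end{theorem}

These results have three limitations. The lower bounds on time are quasi-polynomial, and we do not prove NP-hardness. The hard distributions are only approximately symmetric. Finally, we prove no dimension-free bound on their moments of order above two, so the case of bounded fourth moments with unknown covariance is not settled here.

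\paragraph{Our Techniques.}
We turn a formula with one satisfying assignment into a distribution that is skewed in one hidden direction, which encodes the assignment. Removing the outliers must make \emph{every} projection nearly symmetric. The usual gap between satisfiable and unsatisfiable instances is not enough for this: small perturbations of the satisfying assignment must not produce further skewed directions.

We encode the assignment as a matrix $Q^*$ over a prime field $\F_q$. A question is a pair of vectors $(y,w)$, and its true answer is $(Q^*y,Q^{*T}w)$. Answers to two independent questions can be tested for compatibility, and we show that false answers almost never pass. The coordinates of our distribution are indexed by the matrices of rank two. Each such matrix is shared by $q+1$ essentially different questions, and any two of them look independent. It follows that no vector in $\R^d$ correlates with false answers to many questions. We then attach an independent skewed random variable to each admissible answer. In every projection the false answers add up to a nearly Gaussian variable, and only the skewness of the true answer remains.

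\subsection{Related Work}

The analysis of stability in~\cite{DKP20} was recently sharpened by Oliveira, Rico and Thompson~\cite{ORT26}. Hopkins and Tiegel~\cite{HT26} obtain error $O(d^{1/8}\eps^{3/4})$ under bounded fourth moments with unknown covariance. Prasad, Balakrishnan and Ravikumar~\cite{PBR20} asked whether the error $O(\eps)$ for symmetric distributions can be achieved efficiently. Novikov, Steurer and Tiegel~\cite{NST23} come close to it for product and elliptical distributions. These are exact assumptions on the joint law, and Theorem~\ref{thm:mean} shows that approximate symmetry of the projections cannot take their place.

The closest hardness result is that of Hopkins and Li~\cite{HL19}, discussed above. Hardt and Moitra~\cite{HM13} base the hardness of robust subspace recovery on small-set expansion, and Barak et al.~\cite{BBH12} prove quasi-polynomial ETH lower bounds for certifying moments. The lower bounds of~\cite{DKS17} apply to exactly Gaussian inliers, but only to statistical query algorithms. We are not aware of an earlier proof, from a standard worst-case assumption, of the $\sqrt\eps$ barrier for Euclidean mean estimation without structural constraints on the mean.

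Evaluating depth is hard both exactly~\cite{JP78} and approximately, the latter by results on agnostically learning halfspaces~\cite{GR09}. For general point sets, polynomial-time algorithms find points of depth $1/\poly(d)$~\cite{CEMST96,Che24}. We know of no earlier inapproximability result for the search problem in Theorem~\ref{thm:depth}.

Several of our ingredients are borrowed. Games with independent questions are used for quasi-polynomial hardness in~\cite{AIM14}. Our encoding combines random matrix--vector checks~\cite{Fre79} with the Hadamard PCP~\cite{ALMSS98}, in a vector-valued form similar to that of~\cite{GLRSW24}. Conditioning on a single answer to pass from weak to strong agreement is a device from direct product testing~\cite{IKW12}. Low-rank matrices serve as generators in the short code~\cite{BGH15} and in Grassmannian expanders~\cite{Gol23}. The dichotomy between a large coefficient and a central limit theorem is standard in geometric inapproximability, e.g.,~\cite{GRSW16}.

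\subsection{Organization}
Section~\ref{sec:game} constructs the game and proves its soundness. Section~\ref{sec:dist} converts the game into a distribution. Section~\ref{sec:main} deduces Theorems~\ref{thm:mean}, \ref{thm:stable} and~\ref{thm:depth}. The standard tools that we use are stated in Appendix~\ref{app:tools}.

\section{A Game in Which Only True Answers Are Compatible}\label{sec:game}

\paragraph{Problem Setting}
Let $\varphi$ be a 3-CNF formula with $N$ variables, at most $\Delta N$ clauses and exactly one satisfying assignment, where $\Delta$ is the constant of Fact~\ref{fact:eth}. Let $q\ge5$ be a prime and $\F=\F_q$. In Section~\ref{sec:encode} we encode the assignment as a matrix $Q^*\in\F^{m\times k}$, where $m,k=\Theta(N^{5/6})$ and $m,k\ge2$.

A \emph{question} is a pair $u=(y,w)$ of nonzero vectors $y\in\F^k$ and $w\in\F^m$. Sets of questions are measured by the uniform distribution. A \emph{label} for $u$ is a pair $\ell=(a,b)\in\F^m\times\F^k$ with $\ip wa=\ip by$. Every matrix $Q$ \emph{induces} the label $(Qy,Q^Tw)$. The label $\ell^*_u$ induced by $Q^*$ is \emph{true}, and all other labels are \emph{false}. Labels $(a,b)$ for $(y,w)$ and $(a',b')$ for $(y',w')$ are \emph{compatible} if
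\begin{equation}\label{eq:compat}
\ip{w'}{a}=\ip{b'}{y}\qquad\text{and}\qquad\ip{w}{a'}=\ip{b}{y'}.
\end{equation}
We will also define \emph{legal} labels. Legality can be checked from $\varphi$ alone, and true labels are legal. The goal of this section is the following statement.

\begin{theorem}\label{thm:game}
Let $0<\gamma\le1/2$ and $q\ge\gamma^{-C}$, for a sufficiently large constant $C$. Let $\cB$ be a set of questions, and let $\ell_u$ be a legal false label for each $u\in\cB$. Then independent uniform questions $u,u'$ satisfy
\[
\bP\big(u,u'\in\cB\text{ and }\ell_u,\ell_{u'}\text{ are compatible}\big)<\gamma.
\]
\end{theorem}

It is important that the field size required here does not depend on $m$ and $k$.

\subsection{Encoding the Assignment}\label{sec:encode}

We first write $\varphi$ as a system of equations of degree at most two over $\F$. For each variable $x$ we impose $x^2=x$. For each clause, with literals $l_1,l_2,l_3$ of the form $x$ or $1-x$, we introduce a variable $t$ and impose $t=(1-l_1)(1-l_2)$ and $t(1-l_3)=0$. This system has exactly one solution.

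Put $K=\lceil N^{1/6}\rceil$ and $R=\lceil(1+2\Delta)N/K\rceil$. After adding variables that are constrained to be zero, and trivial equations, we have $RK$ variables and $2RK$ equations. Arrange the variables in a matrix $V\in\F^{R\times K}$, and split the equations into $2K$ groups $F_p(V)=0$, with $F_p(V)\in\F^R$. Let $V^*$ be the solution.

For $y\in\F^K$ write $\widehat Vy=(y,Vy)\in\F^{K+R}$. The coordinates of $\widehat Ve_i$ include the constant $1$ and the $i$-th column of $V$. Hence every monomial of degree at most two is a coordinate of some $\widehat Ve_i$ times a coordinate of some $\widehat Ve_j$. We can therefore compute bilinear maps $B_{p,i,j}:\F^{K+R}\times\F^{K+R}\to\F^R$ with
\[
F_p(V)=\sum_{i,j\in[K]}B_{p,i,j}(\widehat Ve_i,\widehat Ve_j).
\]
Define $Z(V)\in\F^{R\times2K^5}$ and $t_p\in\F^{2K^5}$ by
\[
Z(V)(e_{p,i,j}\otimes y_1\otimes y_2)=B_{p,i,j}(\widehat Vy_1,\widehat Vy_2),\qquad
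t_p=\sum_{i,j}e_{p,i,j}\otimes e_i\otimes e_j ,
\]
where $y_1,y_2\in\F^K$ and the $e_{p,i,j}$ are the standard basis of $\F^{2K^3}$. Then $Z(V)t_p=F_p(V)$. We let $Q^*$ be the block diagonal matrix with blocks $V^*,V^*,Z(V^*)$. Thus $m=3R$ and $k=2K+2K^5$.

Split each of $y,w,a,b$ into three parts according to these blocks. A label $(a,b)$ for $(y,w)$ is \emph{legal} if
\begin{align}
\ip{w_i}{a_i}&=\ip{b_i}{y_i}&&\text{for }i=1,2,3,\label{eq:L1}\\
\ip{w_2}{a_1}&=\ip{b_2}{y_1},\label{eq:L2}\\
\ip{w_3}{B_{p,i,j}((y_1,a_1),(y_2,a_2))}&=\ip{b_3}{e_{p,i,j}\otimes y_1\otimes y_2}&&\text{for all }p,i,j,\label{eq:L3}\\
\ip{b_3}{t_p}&=0&&\text{for all }p.\label{eq:L4}
\end{align}

\begin{lemma}\label{lem:legal}
True labels are legal. If $Q\ne Q^*$, then $Q$ induces a legal label on at most a $6/q$ fraction of the questions.
\end{lemma}

\begin{proof}
The first claim follows by substitution. For the second, substitute $a=Qy$ and $b=Q^Tw$. Each of \eqref{eq:L1}--\eqref{eq:L4} becomes a polynomial equation of degree at most three in $(y,w)$. Suppose that all of them hold identically, and write $Q_{ij}$ for the blocks of $Q$. Equation~\eqref{eq:L1} reads
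\[
\sum_{j\ne i}\big(w_i^TQ_{ij}y_j-w_j^TQ_{ji}y_i\big)=0 ,
\]
so $Q$ is block diagonal. Then \eqref{eq:L2} gives $Q_{11}=Q_{22}=:V$, \eqref{eq:L3} gives $Q_{33}=Z(V)$, and \eqref{eq:L4} gives $F_p(V)=0$ for all $p$. Hence $Q=Q^*$.

For $Q\ne Q^*$, one of the polynomials is therefore nonzero. By the Schwartz--Zippel lemma it vanishes on at most a $3/q$ fraction of $\F^k\times\F^m$. Questions make up at least half of this space.
\end{proof}

\subsection{Decoding a Linear Map}

We next show that labels which are often compatible are often induced by a matrix. By the \emph{density} of a random vector in $\F^k$ we mean its density with respect to the uniform distribution.

\begin{lemma}\label{lem:decode}
Let $0<\gamma\le1/2$ and $q\ge\gamma^{-27}$, and let $m,k\ge1$ be arbitrary. Let $(y,a)\in\F^k\times\F^m$ and $(w,b)\in\F^m\times\F^k$ be two independent random pairs. Suppose that $y$ and $w$ have densities at most $1/\gamma$, and that $\bP(\ip wa=\ip by)\ge\gamma$. Then $\bP(a=Qy)\ge\gamma/4$ for some $Q\in\F^{m\times k}$.
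\end{lemma}

\begin{proof}
Multiply $(y,a)$ by an independent uniform nonzero scalar. This affects neither the hypotheses nor the conclusion, so we may assume that the law of $(y,a)$ is scale-invariant.

\emph{Step 1: conditioning on one pair.} For a value $r$ of $(w,b)$, let $\pi_r$ be the law of $(y,a)$ conditioned on the event $\ip wa=\ip by$. This law is also scale-invariant. Call $r$ \emph{heavy} if the event has probability at least $\gamma/2$. Then $\bP(r\text{ is heavy})\ge\gamma/2$. For heavy $r$ and independent $(y_i,a_i)\sim\pi_r$, put
\[
\beta_j(r)=q^k\,\bP\Big(\sum_{i\le j}y_i=0,\ \sum_{i\le j}a_i\ne0\Big).
\]
If $j$ pairs satisfy $\ip w{a_i}=\ip b{y_i}$ and $\sum_iy_i=0$, then $\ip w{\sum_ia_i}=0$. For a fixed nonzero value of $\sum_ia_i$, this has probability at most $1/(\gamma q)$ over $w$. For $j$ unconditioned independent pairs, $\bP(\sum_iy_i=0)\le q^{-k}/\gamma$. Undoing the conditioning costs a factor of at most $2/\gamma$ per pair, so
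\[
\E\big[\I(r\text{ is heavy})\,\beta_j(r)\big]\le\frac{(2/\gamma)^j}{\gamma^2q}.
\]
We can therefore fix a heavy $r$ with $\beta_3(r)+\beta_6(r)\le\beta:=256\gamma^{-9}/q$. Write $\pi=\pi_r$.

\emph{Step 2: sums of two samples are nearly uniform.} Let $f$ be the density of $y$ under $\pi$, so that $f\le\Lambda:=2/\gamma^2$. By scale invariance, its Fourier coefficient at $\xi\ne0$ is
\[
\widehat f(\xi)=\bP_\pi(\ip\xi y=0)-\frac{\bP_\pi(\ip\xi y\ne0)}{q-1},
\]
which has absolute value at most $\Lambda/q$. The density $f_2$ of $y_1+y_2$ thus satisfies
\[
\E_x(f_2(x)-1)^2=\sum_{\xi\ne0}|\widehat f(\xi)|^4\le(\Lambda/q)^2\,\E_xf(x)^2\le\Lambda^3/q^2 .
\]
The set $E=\{x:f_2(x)<1/2\}$ has uniform measure at most $4\Lambda^3/q^2\le\beta$, and $\bP_\pi(y\in E)\le4\Lambda^4/q^2\le\beta$.

\emph{Step 3: self-correction.} Define a random map $\phi:\F^k\to\F^m$ as follows. Independently for each $x$, draw $\phi(x)$ from the law of $a_1+a_2$ given $y_1+y_2=x$. Set $\phi(x)=0$ if $f_2(x)=0$. Let $\phi',\phi''$ be independent copies of $\phi$. Since $\pi$ is invariant under negation,
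\begin{align*}
\beta_6(r)&=\E_{x,x'}\Big[f_2(x)f_2(x')f_2(x+x')\,\bP\big(\phi(x)+\phi'(x')\ne\phi''(x+x')\big)\Big],\\
\beta_3(r)&=\E_{(y,a)\sim\pi}\big[f_2(y)\,\bP(\phi(y)\ne a)\big],
\end{align*}
where $x,x'$ are independent and uniform. The points $x,x',x+x'$ are distinct except with probability $3q^{-k}\le\beta$, and they avoid $E$ except with probability $3\beta$. Therefore
\[
\bP\big(\phi(x)+\phi(x')\ne\phi(x+x')\big)\le12\beta,\qquad \bP_\pi(\phi(y)\ne a)\le3\beta ,
\]
where the probabilities include the choice of $\phi$. Fix a $\phi$ for which both probabilities are at most $15\beta$.

The assumption on $q$ gives $45\Lambda\beta\le1/2$, and in particular $15\beta<1/6$. By Fact~\ref{fact:blr}, $\phi$ agrees with an additive map outside a set of measure $30\beta$. Since $q$ is prime, this map is $x\mapsto Qx$ for a matrix $Q$. Hence $\bP_\pi(a\ne Qy)\le15\beta+30\Lambda\beta\le1/2$. As $r$ is heavy, the lemma follows.
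\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}

Suppose that the probability is at least $\gamma$. Then $\cB$ has measure at least $\gamma$. Write $\ell_u=(a_u,b_u)$. Let $\cB_1$ be the set of $u\in\cB$ for which the questions $u'\in\cB$ with a compatible label have measure at least $\gamma/2$. Then $\cB_1$ has measure at least $\gamma/2$. Note that if $(y,w)$ is uniform in a set of questions of measure $\theta$, then $y$ and $w$ have densities at most $2/\theta$.

Draw $u=(y,w)$ from $\cB_1$ and $u'=(y',w')$ from $\cB$, uniformly and independently. By the first equation in~\eqref{eq:compat}, Lemma~\ref{lem:decode} applies to $(y,a_u)$ and $(w',b_{u'})$ with parameter $\gamma/4$. We get a matrix $Q_1$ and a set $\cB_2\subseteq\cB_1$, of measure at least $\gamma^2/32$, on which $a_u=Q_1y$.

Now draw $u$ from $\cB_2$ instead. By the second equation in~\eqref{eq:compat}, Lemma~\ref{lem:decode} applies to $(w,b_u)$ and $(y',a_{u'})$ with parameter $\gamma^2/64$, and with $m$ and $k$ exchanged. We get a matrix $Q_2$ and a set $\cB_3\subseteq\cB_2$ on which $b_u=Q_2^Tw$. Its measure is at least $\gamma^4/2^{13}>6/q$.

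Every label satisfies $\ip wa=\ip by$, so $w^T(Q_1-Q_2)y=0$ on $\cB_3$. A nonzero bilinear form vanishes on at most a $4/q$ fraction of the questions, so $Q_1=Q_2$. This matrix induces the legal labels $\ell_u$ on $\cB_3$, and by Lemma~\ref{lem:legal} it equals $Q^*$. This contradicts the assumption that the labels are false.\qed

\section{A Distribution with One Hidden Skewed Direction}\label{sec:dist}

All three of our theorems follow from the next construction.

\begin{theorem}\label{thm:dist}
Let $\varphi$ be as in Section~\ref{sec:game}, and let $\eps,\tau\in(0,1/2]$. There are a dimension $d$ with $2^{\Omega(N^{5/6})}\le d\le\tau^{-O(N^{5/6})}$, a unit vector $z\in\R^d$, and a random vector $Y\in\R^d$ with $\|Y\|\le\sqrt{d/\eps}$, such that $Y$ can be sampled from $\varphi$ in time $\poly(d)$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item The law of $Y$ is $(1-\eps)D_0+\eps H_0$ for distributions $D_0,H_0$. The mean of $D_0$ is $\mu_0=-sz$, where $\sqrt\eps/2\le s\le1/2$. Its covariance $\Sigma_0$ satisfies $\Sigma_0\preceq I/2$ and $z^T\Sigma_0z\le\tau$.
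\item For every unit vector $v$, one can couple $Y_0\sim D_0$ with a pair of independent random variables $\rho\ge0$ and $g\sim\cN(0,1)$ so that $\E\rho^2\le1/2$ and
\[
\E\min\big(1,|\ip v{Y_0-\mu_0}-\rho g|\big)=O(\tau/\sqrt\eps).
\]
\item Given $\varphi$ and any $\nu\ne0$ with $|\ip\nu z|\ge\tau\|\nu\|$, one can find the satisfying assignment in time $\poly(d)$ with probability $0.99$.
\end{enumerate}
\end{theorem}

Throughout this section, $q$ is a prime in $[\tau^{-C},2\tau^{-C}]$, for a sufficiently large constant $C$.

\subsection{Matrices of Rank Two}

Let $\cM$ be the set of matrices of rank two in $\F^{m\times k}$, and let $d=|\cM|$. We identify $\R^d$ isometrically with the functions $v:\cM\to\R$, under the inner product $\E_{A\in\cM}[v(A)v'(A)]$. For a question $u=(y,w)$ define
\[
L_u=\{xy^T+wx'^T:x\in\F^m,\ x'\in\F^k\},\qquad \cM_u=L_u\cap\cM .
\]
The kernel of $(x,x')\mapsto xy^T+wx'^T$ is spanned by $(w,-y)$. Hence $L_u$ has dimension $m+k-1$, and the labels $\ell=(a,b)$ for $u$ are exactly the linear functionals on $L_u$, via
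\[
\ell(xy^T+wx'^T)=\ip xa+\ip b{x'}.
\]
The true label is the restriction of $A\mapsto\ip{Q^*}A=\sum_{ij}Q^*_{ij}A_{ij}$. The matrix $xy^T+wx'^T$ has rank two if and only if $x\notin\F w$ and $x'\notin\F y$. Therefore
\begin{equation}\label{eq:kappa}
\kappa:=\frac{|L_u|}{|\cM_u|}=\frac1{(1-q^{1-m})(1-q^{1-k})}\le1+\frac3q\le2 .
\end{equation}
In particular $q^{m+k-1}/2\le d\le q^{2(m+k)}$, which gives the stated bounds on $d$.

Call $u=(y,w)$ and $u'=(y',w')$ \emph{parallel} if $\F y=\F y'$ and $\F w=\F w'$. Call them \emph{transversal} if $\F y\ne\F y'$ and $\F w\ne\F w'$.

\begin{lemma}\label{lem:incidence}
Draw $A\in\cM$ uniformly, and then draw $u,u'$ independently and uniformly among the questions whose space contains $A$.
\begin{enumerate}[label=(\roman*)]
\item The question $u$ is uniform, and given $u$ the matrix $A$ is uniform in $\cM_u$.
\item The questions $u,u'$ are parallel with probability $1/(q+1)$, and transversal otherwise.
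\item Conditioned on being transversal, $(u,u')$ is a uniform transversal pair, and $A=\alpha w'y^T+\alpha'wy'^T$ for independent uniform nonzero $\alpha,\alpha'\in\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A\in\cM_{(y,w)}$, then $y$ lies in the row space of $A$. Conversely, let $y,y'$ be any basis of the row space, and write $A=x_1y^T+x_2y'^T$. The vectors $x_1,x_2$ are unique and linearly independent. We have $A\in L_{(y,w)}$ exactly when $\F w=\F x_2$, and $A\in L_{(y',w')}$ exactly when $\F w'=\F x_1$.

Thus each of the $q+1$ lines in the row space contributes one parallel class of questions. Questions from different classes are transversal, and $A$ then has the form in (iii). This proves (ii). It also proves (i), because every $A$ lies in the same number of sets $\cM_u$ and these sets have equal size. Finally, for any transversal pair, all $(q-1)^2$ matrices of the form in (iii) belong to $\cM_u\cap\cM_{u'}$. The triple $(A,u,u')$ is uniform on its support, so (iii) follows.
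\end{proof}

For $t\in\F$ let $\cas(t)=\cos(2\pi t/q)+\sin(2\pi t/q)$. We have $|\cas|\le\sqrt2$ and
\begin{equation}\label{eq:cas}
\cas(t)\cas(t')=\cos\big(2\pi(t-t')/q\big)+\sin\big(2\pi(t+t')/q\big).
\end{equation}
For $v\in\R^d$, a question $u$ and a label $\ell$, define
\[
v_u(\ell)=\E_{A\in\cM_u}\big[v(A)\cas(\ell(A))\big].
\]
By~\eqref{eq:cas}, the functions $\cas\circ\,\ell$ form an orthonormal basis of the real functions on $L_u$. Parseval's identity and Lemma~\ref{lem:incidence}(i) give
\begin{equation}\label{eq:parseval}
\sum_\ell v_u(\ell)^2=\kappa\,\E_{A\in\cM_u}v(A)^2,\qquad \E_u\sum_\ell v_u(\ell)^2=\kappa\|v\|^2\le2\|v\|^2 .
\end{equation}
The hidden direction is $z(A)=\cas(\ip{Q^*}A)$. The sets $\cM$ and $\cM_u$ are closed under negation. By~\eqref{eq:cas}, the average of $z^2$ over each of them is $1$. In particular $\|z\|=1$.

\subsection{Controlling the True Labels}

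The coefficient of the true label is almost the same for all questions.

\begin{lemma}\label{lem:true}
For every unit vector $v$ we have $\E_uv_u(\ell_u^*)=\ip vz$ and $\Var_u(v_u(\ell^*_u))\le4/q$. Moreover, for every $u$ we have $z_u(\ell^*_u)=1$ and $\sum_{\ell\ne\ell_u^*}z_u(\ell)^2\le3/q$.
\end{lemma}

\begin{proof}
Let $(Pf)(u)=\E_{A\in\cM_u}f(A)$, viewed as a function of the pair of lines $(\F y,\F w)$. Then $v_u(\ell_u^*)=P(vz)(u)$, whose mean is $\ip vz$. By Lemma~\ref{lem:incidence},
\[
PP^*=\frac1{q+1}I+\frac q{q+1}W_1\otimes W_2 ,
\]
where $W_1,W_2$ are the simple random walks on the complete graphs whose vertices are the lines of $\F^k$ and of $\F^m$. Both graphs have at least $q+1$ vertices, so the nontrivial eigenvalues of each $W_i$ lie in $[-1/q,0]$. The nontrivial eigenvalues of $PP^*$ are therefore at most $1/(q+1)+1/q^2\le2/q$. The variance is at most $(2/q)\|vz\|^2\le4/q$.

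Finally, $z_u(\ell_u^*)$ is the average of $z^2$ over $\cM_u$, which is $1$. By~\eqref{eq:parseval} and~\eqref{eq:kappa}, the squares of the other coefficients sum to $\kappa-1\le3/q$.
\end{proof}

\subsection{Controlling the False Labels}

We now use the soundness of the game.

\begin{lemma}\label{lem:false}
For every unit vector $v$, the set of questions $u$ that have a legal false label $\ell$ with $|v_u(\ell)|\ge\tau$ has measure less than $\tau$.
\end{lemma}

\begin{proof}
Let $\cB$ be this set, and suppose that its measure is at least $\tau$. For each $u\in\cB$ choose such a label $\ell_u$, and let $\chi_u$ be the sign of $v_u(\ell_u)$. For $u\notin\cB$ put $\chi_u=0$ and choose $\ell_u$ arbitrarily. In the experiment of Lemma~\ref{lem:incidence}, define
\[
h(A)=\E\big[\chi_u\cas(\ell_u(A))\,\big|\,A\big].
\]
Then $\|h\|\ge\ip vh=\E_u[\chi_uv_u(\ell_u)]\ge\tau^2$. On the other hand,
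\[
\|h\|^2=\E\big[\chi_u\chi_{u'}\cas(\ell_u(A))\cas(\ell_{u'}(A))\big].
\]
Parallel pairs contribute at most $2/(q+1)$. Fix a transversal pair, with labels $(a,b)$ and $(a',b')$. For $A=\alpha w'y^T+\alpha'wy'^T$ we have
\[
\ell_u(A)-\ell_{u'}(A)=\alpha\big(\ip{w'}a-\ip{b'}y\big)+\alpha'\big(\ip b{y'}-\ip w{a'}\big).
\]
Average~\eqref{eq:cas} over nonzero $\alpha,\alpha'$. The sine term vanishes by symmetry. The average of $e^{2\pi i\alpha t/q}$ is $1$ for $t=0$ and $-1/(q-1)$ otherwise. So the result is $1$ if the labels are compatible, and at most $1/(q-1)$ in absolute value if they are not.

At least half of all pairs of questions are transversal. Theorem~\ref{thm:game} with $\gamma=\tau^4/4$ therefore yields
\[
\tau^4\le\|h\|^2\le\frac2{q+1}+\frac1{q-1}+\frac{\tau^4}2 .
\]
This is false for our choice of $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}

\paragraph{The distribution.}
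Draw a uniform question $u$. For each legal label $\ell$ of $u$, independently draw $J_\ell\sim\mathrm{Bernoulli}(\eps)$ and put $\xi_\ell=(J_\ell-\eps)/\sqrt{\eps(1-\eps)}$. These variables have mean $0$ and variance $1$, and $|\xi_\ell|\le\eps^{-1/2}$. Define $Y$ by
\[
\ip vY=\frac12\sum_{\ell\text{ legal}}\xi_\ell\,v_u(\ell)\qquad\text{for all }v\in\R^d .
\]
There are $|L_u|\le2d$ labels, so $Y$ can be sampled in time $\poly(d)$ without knowing $Q^*$. For a unit vector $v$, \eqref{eq:parseval} gives $\sum_\ell v_u(\ell)^2\le\kappa d/|\cM_u|$. By Cauchy--Schwarz, $|\ip vY|\le\frac\kappa2\sqrt{d/\eps}\le\sqrt{d/\eps}$.

\paragraph{Proof of (a).}
Let $D_0$ and $H_0$ be the laws of $Y$ conditioned on $J_{\ell_u^*}=0$ and on $J_{\ell^*_u}=1$, respectively. The first event has probability $1-\eps$. Conditioned on it, $u$ is still uniform and the other $\xi_\ell$ keep their law. With $s=\frac12\sqrt{\eps/(1-\eps)}$, a sample $Y_0\sim D_0$ thus satisfies
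\begin{equation}\label{eq:inlier}
\ip v{Y_0}=-s\,v_u(\ell_u^*)+U,\qquad U=\frac12\sum_{\ell\text{ legal, false}}\xi_\ell\,v_u(\ell).
\end{equation}
Given $u$, the variable $U$ has mean zero. By Lemma~\ref{lem:true}, the mean of $D_0$ is $-sz$. Since $s\le1/2$, \eqref{eq:parseval} gives $\E\ip v{Y_0}^2\le\|v\|^2/2$. For $v=z$, Lemma~\ref{lem:true} shows that the first term in~\eqref{eq:inlier} is constant and that $\E U^2\le1/q\le\tau$.

\paragraph{Proof of (b).}
Let $\rho^2=\E[U^2\mid u]$, so that $\E\rho^2\le1/2$. Suppose that $u$ lies outside the set in Lemma~\ref{lem:false}. Then each summand of $U$ is at most $\tau/\sqrt\eps$ in absolute value, so the third absolute moments sum to at most $\rho^2\tau/\sqrt\eps$. By Fact~\ref{fact:be}, given $u$ we can couple $U$ with $g\sim\cN(0,1)$ so that $\E[|U-\rho g|\mid u]=O(\tau/\sqrt\eps)$. For the remaining questions, which have measure less than $\tau$, use any coupling. The conditional law of $g$ does not depend on $u$, so $g$ is independent of $\rho$. Finally,
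\[
\ip v{Y_0-\mu_0}-U=-s\big(v_u(\ell_u^*)-\ip vz\big),
\]
and by Lemma~\ref{lem:true} the expected absolute value of this is at most $1/\sqrt q\le\tau$. Adding the three contributions proves (b).

\paragraph{Proof of (c).}
Normalize $\|\nu\|=1$. Draw a uniform question $u=(y,w)$, and then a label $\ell$ with probability proportional to $\nu_u(\ell)^2$ (arbitrarily if all coefficients vanish). Let $\theta$ be the probability that $\ell$ is true. By Lemma~\ref{lem:true}, Cauchy--Schwarz and~\eqref{eq:parseval},
\[
\tau\le\E_u|\nu_u(\ell^*_u)|\le\sqrt\theta\,\Big(\E_u\sum_\ell\nu_u(\ell)^2\Big)^{1/2}\le\sqrt{2\theta}.
\]
The vector $y$ lies in a given proper subspace with probability at most $1/q$. So with probability at least $\tau^2/2-1/q\ge1/q$, the label is true and $y$ avoids that subspace. Consequently, with probability at least $q^{-k}$, $k$ independent draws give the values of $Q^*$ on a basis. We then read off the assignment and check it against $\varphi$. It suffices to repeat this $O(q^k)=O(d)$ times.\qed

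\section{Hardness of Robust Mean Estimation and of the Tukey Median}\label{sec:main}

Throughout this section, $G\sim\cN(0,I)$ is independent of everything else. Adding a multiple of $G$ turns the coupling in Theorem~\ref{thm:dist} into a total variation bound.

\begin{claim}\label{claim:smooth}
For $\lambda,\sigma\in(0,1]$ and $Y_0\sim D_0$, the law of $\lambda Y_0+\sigma G$ is $O(\tau/(\sigma\sqrt\eps))$-symmetric.
\end{claim}

\begin{proof}
The total variation distance between $\cN(t,\sigma^2)$ and $\cN(t',\sigma^2)$ is at most $\min(1,|t-t'|)/\sigma$. By Theorem~\ref{thm:dist}(b), the centered projection on $v$ is therefore within the stated distance of the law of $\lambda\rho g+\sigma\ip vG$. This is a mixture of centered Gaussians, so it is symmetric and unimodal. Its variance is at most $3/2$.
\end{proof}

In each proof below, we use the hypothetical algorithm to find a vector correlated with $z$, and then apply Theorem~\ref{thm:dist}(c). When $\tau$ is a constant, $\log d=O(N^{5/6})$. A running time of $\poly(d)\cdot d^{o((\log d)^{1/5})}$ is then $2^{o(N)}$, which contradicts Fact~\ref{fact:eth}.

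\subsection{Proof of Theorem~\ref{thm:mean}}

Let $D$ be the law of $Y_0+G/\sqrt2$. It has mean $\mu_0$ and covariance $\Sigma\preceq I$. By Claim~\ref{claim:smooth}, it is $(\eta/2)$-symmetric for a small enough constant $\tau\le1/3$. The vector $Y+G/\sqrt2$, which we can sample, has law $(1-\eps)D+\eps H$ for some $H$.

To make the covariance exactly $I$, let $p=2^{-d}$ and
\[
D'=(1-p)D+p\,\cN\big(\mu_0,\,(I-(1-p)\Sigma)/p\big).
\]
For large $N$, the distribution $D'$ belongs to $\cP_\eta$ and has mean $\mu_0$. The algorithm draws $o(2^d)$ samples, so replacing $D'$ by $D$ changes its success probability by $o(1)$.

Run the algorithm on samples of $Y+G/\sqrt2$. With probability at least $2/3-o(1)$ it returns $\nu$ with $\|\nu+sz\|\le\sqrt\eps/4\le s/2$. Then $|\ip\nu z|\ge s/2\ge\|\nu\|/3$, and Theorem~\ref{thm:dist}(c) applies.\qed

\subsection{Proof of Theorem~\ref{thm:stable}}

Apply Theorem~\ref{thm:dist} with contamination rate $\eps/2$. Put $\lambda=\delta/\sqrt\eps$, so that $\eps\log(1/\eps)\le\lambda^2\le1$. Let $D$ be the law of $\lambda Y_0+G$. Its mean is $\mu=-\lambda sz$, and $\|\mu\|\ge\delta/3$. Choose a constant $\tau\le1/3$ for which $D$ is $\eps$-symmetric.

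Let $T$ consist of $n$ samples of $\lambda Y+G$, where $n$ is a sufficiently large polynomial in $d/\eps$. For the analysis, obtain $S$ by replacing each sample whose $Y$ came from $H_0$ with a fresh sample from $D$. Then $S$ is an i.i.d.\ sample from $D$, and with probability $0.99$ the set $T$ is an $\eps$-corrupted version of it. Promise (ii) follows from Fact~\ref{fact:tukey}.

We now check stability. Write the points of $S$ as $\mu+\lambda Y_i+G_i$, where the $Y_i$ are centered samples from $D_0$. They are bounded in norm by $O(\sqrt{d/\eps})$. By Chebyshev's inequality, with probability $0.99$,
\[
\frac1n\sum_iY_iY_i^T\preceq I,\qquad\Big\|\frac1n\sum_iY_i\Big\|\le\eps,\qquad\Big\|\frac1n\sum_iY_iG_i^T\Big\|\le\eps .
\]
By Fact~\ref{fact:gauss}, with probability $0.99$ the $G_i$ form a $(C_0\eps,O(\delta))$-stable set with respect to $0$.

Fix a unit vector $v$ and a set $\mathcal R$ of at most $C_0\eps n$ removed indices. Comparing the second moments of the $G_i$ before and after the removal gives $\frac1n\sum_{i\in\mathcal R}\ip v{G_i}^2=O(\lambda^2)$. Applying Cauchy--Schwarz to the sums over $\mathcal R$, we get
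\[
\Big|\frac1n\sum_{i\notin\mathcal R}\ip v{Y_i}\Big|=O(\sqrt\eps),\qquad
\Big|\frac1n\sum_{i\notin\mathcal R}\ip v{Y_i}\ip v{G_i}\Big|\le\eps+O(\lambda)=O(\lambda).
\]
On the remaining indices, adding $\lambda Y_i$ to $G_i$ thus changes the mean along $v$ by $O(\lambda\sqrt\eps)=O(\delta)$. It changes the second moment along $v$ by $O(\lambda^2)=O(\delta^2/\eps)$. This proves promise (i).

An output $\nu$ with $\|\nu-\mu\|\le\delta/6\le\|\mu\|/2$ is nonzero and satisfies $|\ip\nu z|\ge\|\nu\|/3$, so Theorem~\ref{thm:dist}(c) applies.\qed

\subsection{Proof of Theorem~\ref{thm:depth}}

Take $\eps=\eta/4$, $\sigma=\eta/32$ and $\tau=c\eta^3$. For small $c$ we have $\tau\le\sigma^2$, and by Claim~\ref{claim:smooth} the law $D$ of $Y_0+\sigma G$ is $(\eta/4)$-symmetric. Let $T$ consist of $n=O(d/\eta^2)$ samples of $Y+\sigma G$. By Fact~\ref{fact:vc}, with probability $0.99$ the fraction of $T$ in every halfspace is within $\eta/4$ of its probability. The depth of $\mu_0$ is then at least
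\[
(1-\eps)(1/2-\eta/4)-\eta/4\ge1/2-\eta ,
\]
so $T$ satisfies the promise.

Let $\nu$ have depth at least $\eta$. Every closed halfspace containing $\nu$ has $D$-probability at least $\eta-\eta/4-\eps=\eta/2$. By Chebyshev's inequality, for every unit vector $v$,
\[
|\ip v{\nu-\mu_0}|\le\sqrt{2(v^T\Sigma_0v+\sigma^2)/\eta}.
\]
Taking the supremum over $v$ gives $\|\nu\|\le s+\sqrt{2/\eta}\le2/\sqrt\eta$. Taking $v=z$ gives $|\ip z\nu+s|\le2\sigma/\sqrt\eta=\sqrt\eta/16$. Since $s\ge\sqrt\eta/4$, we conclude that
\[
|\ip z\nu|\ge\sqrt\eta/8\ge(\eta/16)\|\nu\|\ge\tau\|\nu\| .
\]
Theorem~\ref{thm:dist}(c) now proves the first statement.

For the second statement, run the same reduction with the parameter $\eta_0=2^{-N^{1/12}}$. Then $\log d=O(N^{11/12})$ and $n=\poly(d)$, so polynomial time is $2^{o(N)}$. For large $N$ we have $\eta_0\le2^{-(\log d)^{1/12}}$. The instance therefore satisfies the algorithm's promise, and its output has depth at least $\eta_0$.\qed

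\section{Conclusions and Open Problems}

Under the randomized ETH, the guarantee of stability-based algorithms cannot be improved by more than a constant factor on approximately symmetric data, where the Tukey median is quadratically better. The Tukey median itself cannot be approximated in depth within any constant factor.

We leave two questions. The first is whether these problems are NP-hard. Our proof uses a game with independent questions, which is why it gives only quasi-polynomial bounds. The second, going back to~\cite{HL19}, is whether a standard assumption implies the $\sqrt\eps$ barrier for distributions with bounded fourth moments and unknown covariance. Each of our samples is built from a single question, so a direction that concentrates on few questions may have heavy tails. This is harmless for medians, but not for moments.

\appendix
\section{Tools from Complexity and Probability}\label{app:tools}

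\begin{fact}[\cite{CIKP08,IPZ01}]\label{fact:eth}
Under the randomized ETH there is a constant $\Delta$ with the following property. No randomized algorithm running in time $2^{o(N)}$ finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has $N$ variables, at most $\Delta N$ clauses and exactly one satisfying assignment.
\end{fact}

Indeed, by~\cite{CIKP08} the hypothesis implies that formulas with at most one satisfying assignment require time $2^{c_1N}$, for some $c_1>0$. The sparsification lemma of~\cite{IPZ01} writes such a formula as a disjunction of $2^{c_1N/2}$ formulas on the same variables, each with $O(N)$ clauses. Each of these again has at most one satisfying assignment.

\begin{fact}[Linearity test~\cite{BLR93,BCLR08}]\label{fact:blr}
Let $\phi$ be a map between finite abelian groups such that $\bP(\phi(x)+\phi(x')\ne\phi(x+x'))\le\beta<1/6$, for independent uniform $x,x'$. Then $\phi$ differs from some homomorphism on at most a $2\beta$ fraction of its domain.
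\end{fact}

\begin{fact}[Central limit theorem in $L^1$; see~\cite{Gol10}]\label{fact:be}
Let $X_1,\dots,X_j$ be independent centered random variables whose variances sum to $\rho^2>0$. Their sum can be coupled with $g\sim\cN(0,1)$ so that $\E|\sum_iX_i-\rho g|\le C\rho^{-2}\sum_i\E|X_i|^3$.
\end{fact}

\begin{fact}[see~\cite{DKKLMS16,DK19}]\label{fact:gauss}
For $0<\eps<1/3$, a sample of size $n\ge\poly(d/\eps)$ from $\cN(0,I)$ is $(\eps,O(\eps\sqrt{\log(1/\eps)}))$-stable with respect to $0$ with probability $0.99$.
\end{fact}

\begin{fact}[VC inequality; see~\cite{Ver18}]\label{fact:vc}
For a sample of size $n\ge Cd/\theta^2$ from any distribution on $\R^d$, with probability $0.99$ the empirical and true probabilities of all halfspaces differ by at most $\theta$.
\end{fact}

\begin{proof}[Proof of Fact~\ref{fact:tukey}]
By Fact~\ref{fact:vc}, with probability $0.99$ the fraction of the corrupted sample in any halfspace is within $2\eps$ of its $D$-probability. Since $\eta\le\eps$, the depth of $\mu$ is at least $1/2-3\eps$.

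Let $X'$ be symmetric and unimodal with variance at most $2$. The function $t\mapsto\bP(X'\ge t)$ is convex on $(0,\infty)$. It is at most $1/2$ there, and at most $1/4$ at $t=2$. Hence $\bP(X'\ge t)\le1/2-\min(t,2)/8$ for all $t>0$. A point at distance $t>0$ from $\mu$ thus has depth at most $1/2-\min(t,2)/8+3\eps$. For a Tukey median this forces $\min(t,2)\le48\eps$, and so $t\le48\eps$ when $\eps$ is small.
\end{proof}

\end{document}
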